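\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\Sym}{\mathfrak{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\per}{per}

\title{\bfseries Uniform Noise Calibration for\\ Ranking Laws with Monge Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the noise of linear rank statistics when a ranking of $n$ items has probability proportional to $\exp(-\sum_i C_{iX_i})$. If the cost matrix is Monge, the normalized Spearman score against any fixed reference is sub-Gaussian with variance proxy $540/n$. This is the order of its variance under the uniform law. The constant does not depend on the cost, so the bound covers the Spearman and footrule Mallows models at every center and temperature. It follows from a general inequality for the edges of a weighted perfect matching that cross a cut at which the weights are controlled by a rank-one matrix. The proof superimposes two independent rankings, finds an exact P\'olya urn among their alternating paths, and bounds those paths by uncrossing. For multiview mixtures of such laws, valid noise radii therefore require no model parameters. With conditionally independent views and at least two subjects per group, a reference-free estimator recovers the group count and the partition of $m$ subjects with high probability once $N\Delta^4$ exceeds a constant times $\log m$. Here $N$ is the total item count and $\Delta$ is the separation of standardized mean ranks. For even subject and item counts and $N\geq48\log m$, this order is necessary in the worst case. The constants are explicit but conservative.
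\end{abstract}
\noindent\textbf{Keywords:} Mallows model; linear rank statistics; total positivity; permanents; concentration; noise calibration; exact partition recovery.

\section{Introduction}
\label{sec:introduction}

We study how much a rank statistic fluctuates under the law that generated the ranking. The question is central to the multiview clustering method of \citet{ChenCaiMaYang2026}. They summarize each ranking by its Spearman score against a reference and separate subjects at gaps that exceed a noise radius. Their item-count rates assume that this score concentrates at scale $n^{-1/2}$, as it does for a uniform permutation. They stress that the uniform calculation cannot be carried over to the observed law without proof, and they verify the assumption for rankings assembled from independent binary modules, such as swaps of prescribed pairs.

The ranking models fitted in practice are of a different kind. Mixtures of distance-based models \citep{Mallows1957,Diaconis1988} often use the footrule or the Spearman distance \citep{VitelliEtAl2018,CrispinoEtAl2023}. Their normalizing constants are permanents, and the ranks are coupled through a perfect matching constraint. The centers and temperatures of the components are unknown when the radius must be chosen. What is needed is a bound that holds simultaneously for all of them.

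Several cases are classical. For a uniform permutation, the variance and Gaussian limit are due to \citet{Hoeffding1951}, and exponential bounds to \citet{Maurey1979} and \citet{Chatterjee2007}. For ranks of independent, nonidentically distributed variables, the variance inequality of \citet{Hajek1968} has an absolute constant. The bounded-difference inequality \citep{McDiarmid1989} applies to those ranks and, through repeated insertion \citep{DoignonEtAl2004}, to the Kendall Mallows model. We claim no novelty for laws with such independent representations.

For permanental laws, much of the theory fixes a cost function on the unit square and lets $n$ grow. This includes the laws of large numbers and estimators of \citet{Mukherjee2016} and the partition-function asymptotics of \citet{Tripathi2026}; see \citet{BorgaFerayWinkler2026} for a survey. \citet{HarchaouiLiuPal2024} obtain limit laws for a fixed cost evaluated at random locations. Zero-free regions for the permanent give control near the uniform law \citep{Barvinok2016}. At lower temperatures, \citet{FyodorovMuirhead2021} determine the displacement scale of the footrule model. Recent covariance bounds for matchings \citep{MiaoYin2026,ChenChenZhang2026} concern models in which vertices may stay unmatched. We know of no earlier bound of the null order that is uniform over temperatures for the Spearman model, or uniform over Monge costs.

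We prove such a bound. It requires no smoothness, boundedness, or translation invariance of the cost, and it loses no logarithmic factor. The matrix may be nearly uniform in one range of items and nearly frozen in another. The result can be read as an exponential counterpart of H\'ajek's inequality, for bounded scores, with total positivity in place of independence. Some structure is necessary: for unrestricted costs the variance of a Spearman score need not tend to zero.

The proof uses only one consequence of the Monge property. At every cut of the rank scale, the rows and columns can be rescaled so that noncrossing weights are at least one and crossing weights are at most one. We remove a rank-one part on one side of the cut and superimpose two independent rankings. The colors of the odd alternating paths then follow an explicit P\'olya urn, and all other colors are independent fair signs. Uncrossing bounds the number of crossing edges on a path, and real-rootedness bounds the correlation in the urn.

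The separate devices have a history. Superposition of matchings is standard \citep{JerrumSinclair1989,vandenBerg1999}. Completing a partial matching inside a complete graph underlies the duality of \citet{Godsil1981}, and real-rootedness is due to \citet{HeilmannLieb1972}. Switches are used for monotone restrictions by \citet{DiaconisGrahamHolmes2001} and \citet{DyerJerrumMuller2017}, and for convex costs by \citet{BiskupRichthammer2015}. Our contribution is the urn identity and the variance estimate obtained from it.

The inequality has two consequences for recovery. It gives the ordered-gap estimator a radius that is valid without fitting any ranking model. Because it holds for every reference, it also allows the subjects to serve as references for one another. The resulting estimator needs no reference bank and no search over weights, and it allows the group count to be proportional to the number of subjects.

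Section \ref{sec:method} defines the laws and estimators. Section \ref{sec:theory} states the assumptions and results, and Section \ref{sec:proofs} proves them.

\section{Methodology}
\label{sec:method}

\subsection{Ordinal observations and the recovery target}

Write $[n]=\{1,\ldots,n\}$, with $n\geq2$. In a ranking $X\in\Sym_n$, the entry $X_i$ is the rank of item $i$. Its standardized version is the unit vector
\[
z(X)_i=\sqrt{\frac{12}{n(n^2-1)}}\left(X_i-\frac{n+1}2\right).
\]
The Spearman correlation of $X$ with a reference $a\in\Sym_n$ is $\langle z(a),z(X)\rangle$. The corresponding signature is
\begin{equation}
R(a,X)=\frac{1+\langle z(a),z(X)\rangle}2
=\frac12+\frac6{n(n^2-1)}\sum_{i=1}^n\left(a_i-\frac{n+1}2\right)X_i .
\label{eq:signature}
\end{equation}

There are $m\geq3$ subjects and $T$ views. Subject $r$ reports $X_r^t\in\Sym_{n_t}$ in view $t$ and has an unobserved label $Y_r$. We treat the labels as fixed; for random labels, all statements hold conditionally on them. The target is the partition induced by the labels, including its number of blocks. Put $N=\sum_tn_t$.

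\subsection{Product-weight laws and dominant splits}

For an $n\times n$ matrix $A$ with positive entries, define
\[
P_A(x)=\frac1{\per A}\prod_{i=1}^nA_{ix_i},\qquad x\in\Sym_n .
\]
Rows represent items and columns represent ranks. A cost matrix $C$ is \emph{Monge} if
\[
C_{ij}+C_{i'j'}\leq C_{ij'}+C_{i'j}\qquad(i<i',\ j<j').
\]
Equivalently, $A_{ij}=e^{-C_{ij}}$ is totally positive of order two. A \emph{Monge law} is a law $P_A$ of this form after some relabeling of the items.

A \emph{split} is a pair $(I,J)$ of a row set and a column set with $|I|=|J|$. A cell $(i,j)$ \emph{crosses} the split if exactly one of $i\in I$ and $j\in J$ holds. For $L\geq1$, the split is \emph{$L$-dominant} if there are positive numbers $p_i,q_j$ such that
\begin{equation}
A_{ij}\geq p_iq_j\ \text{ on noncrossing cells},\qquad
A_{ij}\leq Lp_iq_j\ \text{ on crossing cells}.
\label{eq:dominant}
\end{equation}
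No upper bound is placed on noncrossing weights, and no lower bound on crossing weights.

\subsection{The ordered-gap estimator with a parameter-free radius}
\label{subsec:gap}

Fix references $a^t$ and a nonempty finite set $\mathcal W$ of probability vectors in $\bbR^T$. For $w\in\mathcal W$, put $Z_r(w)=\sum_tw_tR(a^t,X_r^t)$. For $0<\alpha<1$, define
\begin{equation}
\rho(w)=33\left\{\log\frac{2m|\mathcal W|}{\alpha}\right\}^{1/2}
\left\{\sum_{t=1}^T\frac{w_t^2}{n_t}\right\}^{1/2}.
\label{eq:radius}
\end{equation}
For each $w$, sort the scores and cut every gap larger than $2\rho(w)$. Return a partition with the largest number of blocks. This is the rule of \citet{ChenCaiMaYang2026}; only the radius is new.

\subsection{Subjects as references}
\label{subsec:reference_free}

Concatenate the standardized views as $z_r=(\sqrt{n_t/N}\,z(X_r^t))_{t\leq T}$. Then $\Gamma_{rs}=\langle z_r,z_s\rangle$ is a pooled Spearman correlation between subjects $r$ and $s$. Put
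\begin{equation}
\varrho=93\sqrt{\frac{\log(m^2/\alpha)}N}.
\label{eq:pooled_radius}
\end{equation}
Join $r$ and $r'$ when
\[
\max_{s\notin\{r,r'\}}|\Gamma_{rs}-\Gamma_{r's}|\leq2\varrho,
\]
and return the connected components. The cost is $O(m^2N+m^3)$ arithmetic operations. Comparing two rows of a correlation matrix through third indices follows \citet{BuneaEtAl2020}.

Let $\mu_k$ be the mean of $z_r$ for a subject with label $k$. The separation is $\Delta=\min_{k\neq l}\|\mu_k-\mu_l\|_2$, where the minimum runs over the labels present. It is $+\infty$ if there is one group.

\section{Theory}
\label{sec:theory}

\subsection{Assumptions}

Every result below is a finite-sample statement.

\begin{assumption}[Dominant cuts]
\label{ass:cuts}
The ranking has law $P_A$, and the items are labeled so that $([k],[k])$ is $L$-dominant for every $1\leq k<n$.
\end{assumption}

The scalings in \eqref{eq:dominant} may depend on $k$. The estimators use neither these scalings nor the labeling.

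\begin{proposition}[Laws with dominant cuts]
\label{prop:examples}
Let $A_{ij}=e^{-C_{ij}}$.
\begin{enumerate}
\item[(i)] If $C$ is Monge, Assumption \ref{ass:cuts} holds with $L=1$. This includes $C_{ij}=\phi(y_j-\theta_i)$ for any convex $\phi:\bbR\to\bbR$ and nondecreasing sequences $\theta$ and $y$.
\item[(ii)] It holds with $L=1$ for the Hamming cost $C_{ij}=\beta\mathbf1\{i\neq j\}$, $\beta\geq0$.
\item[(iii)] Changing each entry of $C$ by at most $B$ multiplies $L$ by at most $e^{2B}$.
\end{enumerate}
\end{proposition}

Labeling the items in the order of the center shows that part (i) contains every Mallows law with cost $\beta\sum_i|X_i-\sigma_i|^p$, for $p\geq1$, $\beta\geq0$, and $\sigma\in\Sym_n$. It also contains the full exponential family with probabilities proportional to $e^{\langle\theta,x\rangle}$, $\theta\in\bbR^n$.

Call a law on $\Sym_n$ \emph{admissible} if, up to relabeling the items, it is one of the following:
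\begin{enumerate}
\item[(a)] a law satisfying Assumption \ref{ass:cuts} with $L=1$, or a limit of such laws;
\item[(b)] the law of the ranks of independent continuous random variables;
\item[(c)] the law obtained by inserting items $1,\ldots,n$ successively into a list at independent positions $V_i\in[i]$.
\end{enumerate}
Types (b) and (c) contain the independent Thurstone, Plackett--Luce, and Kendall Mallows models. They are included so that one radius serves all three types. Limits in (a) include the uniform law on any nonempty set $\{x:l_i\leq x_i\leq r_i\text{ for all }i\}$ with nondecreasing $l$ and $r$. To see this, let $\beta\to\infty$ in the Monge cost $\beta\{(j-r_i)_++(l_i-j)_+\}$.

\begin{assumption}[Multiview sampling]
\label{ass:sampling}
Given the labels, the rankings $X_r^t$ are independent. The law of $X_r^t$ is admissible and depends only on $(Y_r,t)$.
\end{assumption}

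Different groups and views may follow different families.

\subsection{Actual-law concentration}

\begin{theorem}[Concentration across a dominant split]
\label{thm:split}
Let $X\sim P_A$, and let $(I,J)$ be an $L$-dominant split. Suppose $|f_{ij}|\leq1$ on crossing cells and $f_{ij}=0$ elsewhere. Then $F=\sum_if_{iX_i}$ satisfies
\[
\Var F\leq50L^2n,\qquad
\log\bbE e^{u(F-\bbE F)}\leq30L^2nu^2\quad(u\in\bbR).
\]
\end{theorem}

The weights inside the two diagonal blocks are arbitrary above their lower bounds. They may produce strong dependence or several well-separated modes. The theorem shows that the crossing edges still fluctuate on at most the scale of $n$ independent terms.

\begin{theorem}[Linear rank statistics]
\label{thm:linear}
Suppose Assumption \ref{ass:cuts} holds. Let $y_1\leq\cdots\leq y_n$, and let $f$ be any array with $|f_{ij}-f_{ii}|\leq|y_j-y_i|$. Then $F=\sum_if_{iX_i}$ satisfies
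\[
\log\bbE e^{u(F-\bbE F)}\leq30L^2n(y_n-y_1)^2u^2\qquad(u\in\bbR).
\]
In particular, for every $c\in\bbR^n$, the statistic $F=\sum_ic_iy_{X_i}$ satisfies
\begin{equation}
\log\bbE e^{u(F-\bbE F)}\leq30L^2n\|c\|_\infty^2(y_n-y_1)^2u^2 .
\label{eq:hajek}
\end{equation}
\end{theorem}

The coefficients $c_i$ need bear no relation to the order that makes the cost Monge. The scores may have ties, so \eqref{eq:hajek} covers top-$k$ indicators and midranks for a prescribed pattern of tied positions. The first statement also covers the footrule distance to an arbitrary reference.

\begin{corollary}[Uniform calibration of Spearman signatures]
\label{cor:signature}
For every admissible law on $\Sym_n$, and in particular every Monge law, and for every reference $a$, the signature $R=R(a,X)$ satisfies
\[
\log\bbE e^{u(R-\bbE R)}\leq\frac{270u^2}n\quad(u\in\bbR),\qquad
\bbP\left(|R-\bbE R|>33\sqrt{\frac xn}\right)\leq2e^{-x}\quad(x>0).
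\]
\end{corollary}

The uniform law is Monge and has $\Var R=1/\{4(n-1)\}$, so the order in $n$ cannot be improved. Under Assumption \ref{ass:sampling}, the corollary verifies the Bernstein and shrinking-scale assumptions of \citet{ChenCaiMaYang2026}, with variance proxy $\operatorname{diag}(540/n_t)$ and no linear term.

\begin{corollary}[Arbitrary bounded weights]
\label{cor:dense}
If $1\leq A_{ij}\leq L$ and $|f_{ij}|\leq1$ for all $i,j$, then under $P_A$ the statistic $F=\sum_if_{iX_i}$ satisfies $\log\bbE e^{u(F-\bbE F)}\leq152L^2nu^2$ for all $u$.
\end{corollary}

Here neither array has any order structure or continuity, and $L$ need not be close to one. The dependence on $L$ cannot be removed.

\begin{proposition}[Failure for unrestricted costs]
\label{prop:failure}
For every odd $n\geq3$, the supremum of $\Var R(\mathrm{id},X)$ over all laws $P_A$ is at least $9/64$.
\end{proposition}

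\subsection{Group count and partition recovery}

\begin{corollary}[Ordered gaps without fitted noise parameters]
\label{cor:gap}
Under Assumption \ref{ass:sampling}, with probability at least $1-\alpha$, the estimator of Section \ref{subsec:gap} splits no group. On the same event it recovers the partition if, for some $w\in\mathcal W$, the group means of $Z_r(w)$ are pairwise more than $4\rho(w)$ apart. These conclusions remain valid under arbitrary dependence among the admissible views of a subject if the last factor in \eqref{eq:radius} is replaced by $\sum_tw_t/\sqrt{n_t}$.
\end{corollary}

This guarantee still requires references and weights that separate the groups. The next one does not.

\begin{theorem}[Reference-free exact recovery]
\label{thm:recovery}
Under Assumption \ref{ass:sampling}, with probability at least $1-\alpha$, the estimator of Section \ref{subsec:reference_free} splits no group. On the same event it recovers the group count and the partition if every group has at least two members and
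\[
\Delta^2>744\sqrt{\frac{\log(m^2/\alpha)}N}.
\]
\end{theorem}

The condition does not involve the number of groups, which can be as large as $m/2$. The item counts enter only through their sum, and a single long view is allowed.

\subsection{An ordinal lower bound}

\begin{theorem}[The worst-case separation scale]
\label{thm:lower}
Let $m$ and all $n_t$ be even, with $N\geq48\log m$. Suppose $\delta>0$ and $N\delta^4\leq(\log m)/60$. For every partition estimator there is a model satisfying Assumption \ref{ass:sampling}, with Monge laws, $m/2$ groups of size two, and $\Delta\geq\delta$, in which the probability of exact recovery is at most $2(e^2/m)^{m/8}$.
\end{theorem}

In this range, $N\Delta^4\asymp\log m$ is therefore the minimax scale when the group count is unrestricted. A fourth-power condition is familiar from high-dimensional Gaussian clustering \citep{EvenGiraudVerzelen2024}. Large groups or informative references can make a smaller separation sufficient.

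\section{Proofs}
\label{sec:proofs}

Sections \ref{subsec:marked}--\ref{subsec:completion} prove Theorem \ref{thm:split}.

\subsection{Marked matchings}
\label{subsec:marked}

Dividing $A_{ij}$ by $p_iq_j$ does not change $P_A$. We may thus assume that
\[
A_{ij}\geq1\ \text{ on noncrossing cells},\qquad A_{ij}\leq L\ \text{ on crossing cells}.
\]
Put $n_{\rm L}=|I|$ and $n_{\rm R}=n-|I|$. We assume both are positive, since otherwise $F=0$.

View a ranking as a perfect matching between rows and columns. Call the rows in $I$ and the columns in $J$ \emph{left} vertices, and call the others \emph{right} vertices. A noncrossing edge is left or right according to its endpoints. A crossing edge is \emph{upward} if its row is left, and \emph{downward} if its row is right. Since $|I|=|J|$, a perfect matching has equally many upward and downward edges. Denote this number by $Q$.

Give each noncrossing edge two versions: a \emph{free} version of weight $1$ and a \emph{bound} version of weight $A_{ij}-1$. A crossing edge has one version, of weight $A_{ij}$. A \emph{marked matching} $\omega$ is a perfect matching together with a version of each of its edges. Draw $\omega$ with probability proportional to the product of the weights. Forgetting the versions gives the law $P_A$.

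Let $G$ and $H$ be the numbers of free left edges and free right edges of $\omega$. The two sides play symmetric roles, so we assume from now on that
\begin{equation}
\bbE G\leq\bbE H .
\label{eq:side}
\end{equation}
Because $G+H+2Q\leq n$, this implies
\begin{equation}
\bbE(G+Q)\leq n/2 .
\label{eq:half}
\end{equation}

\begin{lemma}[Numbers of free edges]
\label{lem:free}
We have $\Var H\leq n_{\rm R}-\bbE H$ and $\Var G\leq n_{\rm L}-\bbE G$.
\end{lemma}

\begin{proof}
We treat $H$; the argument for $G$ is identical. Obtain $A'$ from $A$ by subtracting $1$ on the right block. Let $b_h$ be the total $A'$-weight of the partial matchings that cover all left vertices and leave $h$ rows uncovered. Such a matching also leaves $h$ columns uncovered, and it has $h!$ completions by free right edges. Hence $\bbP(H=h)\propto h!\,b_h$. Also $b_{n_{\rm R}}>0$.

We use the following theorem of \citet{HeilmannLieb1972}. For a finite graph with nonnegative edge weights, the sum over partial matchings
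\[
\sum_{\eta}\operatorname{weight}(\eta)\prod_{v\text{ uncovered by }\eta}\zeta_v
\]
is nonzero whenever every $\zeta_v$ has positive real part. Apply it to $A'$. Set $\zeta_v=\zeta$ on the right vertices and let $\zeta_v\downarrow0$ on the left vertices. By Hurwitz's theorem, the nonzero polynomial $\sum_hb_h\zeta^{2h}$ has no zero with $\operatorname{Re}\zeta>0$. All zeros of $\sum_hb_hs^h$ therefore lie in $(-\infty,0]$.

By Newton's inequalities, $b_h/\binom{n_{\rm R}}h$ is log-concave, and its support is an interval ending at $n_{\rm R}$. Put $V=n_{\rm R}-H$. Then $j!\,\bbP(V=j)$ is log-concave on an interval starting at $0$. Consequently
\[
g(j)=\frac{(j+1)\bbP(V=j+1)}{\bbP(V=j)}
\]
is nonincreasing on the support of $V$. Since $\bbE g(V)=\bbE V$, Chebyshev's association inequality gives
\[
\bbE\{V(V-1)\}=\bbE\{Vg(V)\}\leq(\bbE V)^2 .
\]
Thus $\Var H=\Var V\leq\bbE V$.
\end{proof}

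\subsection{A P\'olya urn in the overlay of two rankings}

Let $\omega'$ be an independent copy of $\omega$, and use primes for its statistics. Delete the free right edges from both matchings. Superimpose all remaining edges, keeping their versions and coloring each by the matching it came from. Call this multigraph on the $2n$ vertices the \emph{overlay}.

Each vertex meets at most one edge of each color, and each left vertex meets exactly one of each. The components are therefore alternating cycles, possibly of length two, and alternating paths whose ends are right vertices. An isolated vertex counts as a path of length zero.

A path of odd length joins a row to a column, and both ends lack the same color. A path of even length has its ends among the rows or among the columns. It contains exactly one vertex lacking the color $\omega$ and exactly one lacking the color $\omega'$.

Let $M$ be the number of odd paths. For an odd path $P$, put $\epsilon_P=1$ if its ends lack the color $\omega$, and $\epsilon_P=-1$ otherwise. Let $M_+$ and $M_-$ count these two cases. Let $D$ be the number of even paths ending in rows. Counting the rows that lack each color gives
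\begin{equation}
H=D+M_+,\qquad H'=D+M_- .
\label{eq:counts}
\end{equation}
Counting columns instead shows that exactly $D$ even paths end in columns. There are thus $2D$ even paths in total. Define
\[
\gamma=\frac1{2D+3}\leq\frac13 ,
\]
which is symmetric in $\omega$ and $\omega'$. Let $\ell_P$ be the number of crossing edges, of either color, in a component $P$.

\begin{lemma}[The urn identity]
\label{lem:urn}
We have
\begin{align}
2\Var F&\leq\bbE\sum_P\ell_P^2+\bbE\{\gamma(2Q+2Q')^2\},\label{eq:urnF}\\
2\Var H&=\bbE\{\gamma M(M+2D+2)\}.\label{eq:urnH}
\end{align}
\end{lemma}

\begin{proof}
Exchanging the colors on one component produces another overlay, because each color class remains a partial matching that covers the left vertices. Condition on the uncolored overlay, with the versions retained. This fixes $M$, $D$, and all $\ell_P$.

Each component has two colorings, except for isolated vertices and pairs of identical parallel edges. These exceptions contribute nothing to $F-F'$ and are ignored when summing over signs. Encode the colorings of every other component by a sign $\epsilon_P$, using the convention above for odd paths and any fixed convention for the rest.

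The product of the retained edge weights is the same for all colorings. The deleted edges have weight one and can be restored in $H!\,H'!$ ways. By \eqref{eq:counts}, the conditional probability of a sign vector is proportional to
\[
(D+M_+)!\,(D+M_-)!=(2D+M+1)!\int_0^1v^{D+M_+}(1-v)^{D+M_-}\,dv .
\]
The signs of odd paths can therefore be generated by drawing $U\sim\operatorname{Beta}(D+1,D+1)$ and making each sign positive independently with probability $U$. The remaining signs are fair and independent of everything else. For distinct odd paths, the conditional mean of $\epsilon_P\epsilon_{P'}$ is $\bbE(2U-1)^2=\gamma$. For every other distinct pair it is zero.

No crossing edge was deleted, so $F-F'=\sum_Pa_P\epsilon_P$. The coefficients are fixed by the conditioning and satisfy $|a_P|\leq\ell_P$. Hence
\[
2\Var F=\bbE\Big[\sum_Pa_P^2+\gamma\sum_{\substack{P\neq P'\\ \text{both odd}}}a_Pa_{P'}\Big].
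\]
Since $\sum_P\ell_P=2Q+2Q'$, this proves \eqref{eq:urnF}. Likewise $H-H'=\sum_{P\text{ odd}}\epsilon_P$ has conditional second moment
\[
M+\gamma M(M-1)=\gamma M(M+2D+2),
\]
which proves \eqref{eq:urnH}.
\end{proof}

Since $\Var H$ is already bounded, identity \eqref{eq:urnH} controls the urn correlation.

\begin{lemma}[Size of the urn correlation]
\label{lem:correlation}
We have $\bbE(\gamma GH)\leq4n/3$.
\end{lemma}

\begin{proof}
Because $H+H'=M+2D$ and $2D\gamma\leq1$,
\[
\gamma(H+H')^2\leq\gamma M(M+2D+2)+(H+H').
\]
Lemma \ref{lem:free} and \eqref{eq:urnH} give
\[
\bbE\{\gamma(H+H')^2\}\leq2\Var H+2\bbE H\leq2n .
\]
Also $\bbE\{\gamma(H-H')^2\}\leq\frac23\Var H\leq\frac23n$. By symmetry, these two expectations sum to $4\bbE(\gamma H^2)$. Thus $\bbE(\gamma H^2)\leq2n/3$.

Put $\xi=(G-H)-\bbE(G-H)$. By \eqref{eq:side}, $G\leq H+\xi$. Lemma \ref{lem:free} gives $\bbE\xi^2\leq(\sqrt{n_{\rm L}}+\sqrt{n_{\rm R}})^2\leq2n$, so $\bbE(\gamma\xi^2)\leq2n/3$. By Cauchy--Schwarz,
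\[
\bbE(\gamma GH)\leq\bbE(\gamma H^2)+\{\bbE(\gamma H^2)\,\bbE(\gamma\xi^2)\}^{1/2}\leq4n/3 .\qedhere
\]
\end{proof}

\subsection{Two uncrossing estimates}

Let $e=(i,j)$ be an upward edge of $\omega$, and let $e^*=(i^*,j^*)$ be a downward edge of $\omega$. To \emph{uncross} them, replace them by the free left edge $(i,j^*)$ and the free right edge $(i^*,j)$. The resulting marked matching $\widetilde\omega$ satisfies
\begin{equation}
\bbP(\omega)=A_{ij}A_{i^*j^*}\,\bbP(\widetilde\omega)\leq L^2\,\bbP(\widetilde\omega).
\label{eq:uncross}
\end{equation}
The triple $(\omega,e,e^*)$ is determined by $\widetilde\omega$ and the two new edges. Throughout this subsection, uncrossing leaves $\omega'$ unchanged.

\begin{lemma}[The correlated term]
\label{lem:correlated}
We have $\bbE(\gamma Q^2)\leq\frac{20}9L^2n$.
\end{lemma}

\begin{proof}
In the overlay, uncrossing deletes $e$ and $e^*$ and adds $(i,j^*)$. Only the components containing $e$ or $e^*$ are affected. The deletions turn them into at most four paths. The added edge either joins two of these paths or closes one into a cycle, leaving at most three paths.

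The number $2D$ of even paths therefore increases by at most three, so $D$ increases by at most one. It follows that $\gamma(\omega,\omega')\leq\frac53\gamma(\widetilde\omega,\omega')$.

There are $Q(\omega)^2$ choices of $(e,e^*)$, and each $\widetilde\omega$ arises from at most $G(\widetilde\omega)H(\widetilde\omega)$ triples. Summing \eqref{eq:uncross} over triples, with weight $\gamma\,\bbP(\omega')$, gives
\[
\bbE(\gamma Q^2)\leq\tfrac53L^2\,\bbE(\gamma GH).
\]
Lemma \ref{lem:correlation} completes the proof.
\end{proof}

\begin{lemma}[Crossing edges in one component]
\label{lem:components}
We have $\bbE\sum_P\ell_P^2\leq64L^2n$.
\end{lemma}

\begin{proof}
Let $x_P$ be the number of upward $\omega$-edges in $P$. We first show that
\begin{equation}
\bbE\sum_Px_P^2\leq4L^2n .
\label{eq:upward}
\end{equation}

Orient the $\omega$-edges of the overlay from column to row, and the $\omega'$-edges from row to column. Every component becomes a directed path or a directed cycle. Call an ordered pair $(e_0,e)$ of distinct upward $\omega$-edges \emph{good} if the forward route from $e_0$ reaches $e$ and passes at most $Q/2$ downward $\omega$-edges before first doing so. Let $W$ be the number of good pairs.

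\emph{Lower bound on $W$.} List the edges of a component in directed order, opening a cycle at any point. If the list contains downward $\omega$-edges, remove a median one. This leaves two stretches, possibly empty, each with at most $Q/2$ downward $\omega$-edges. If there are none, use the whole list and an empty stretch. Any two upward $\omega$-edges in one stretch, taken in order, form a good pair. If the stretches contain $x$ and $x_P-x$ such edges, they contribute
\[
\binom x2+\binom{x_P-x}2\geq\frac{x_P^2}4-\frac{x_P}2
\]
good pairs. Since $\sum_Px_P=Q$, we obtain
\begin{equation}
\sum_Px_P^2\leq4W+2Q .
\label{eq:goodlower}
\end{equation}

\emph{Upper bound on $\bbE W$.} For a good pair $(e_0,e)$, choose a downward $\omega$-edge $e^*$ that is not on the route from $e_0$ to $e$. There are at least $Q/2$ choices. Hence
\begin{equation}
\bbE W\leq\sum_{(\omega,\omega',e_0,e,e^*)}\frac2{Q(\omega)}\,\bbP(\omega)\bbP(\omega'),
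\label{eq:goodsum}
\end{equation}
where the sum runs over all such choices.

Uncross $e=(i,j)$ and $e^*=(i^*,j^*)$. The edge $e_0$ and the route from it to the column $j$, the tail of $e$, are untouched. In $\widetilde\omega$, the column $j$ lies on a free right edge, which is absent from the overlay. The forward route from $e_0$ in the new overlay therefore ends at $j$.

Thus $(\widetilde\omega,\omega',e_0)$ determines $j$, and with it the new right edge $(i^*,j)$. To recover the entire original tuple, it remains only to specify the new left edge. There are $Q(\widetilde\omega)$ possibilities for $e_0$ and $G(\widetilde\omega)$ for that left edge. Since $Q(\omega)=Q(\widetilde\omega)+1$, inequalities \eqref{eq:uncross} and \eqref{eq:goodsum} yield
\[
\bbE W\leq L^2\,\bbE\frac{2QG}{Q+1}\leq2L^2\,\bbE G .
\]
Together with \eqref{eq:goodlower} and \eqref{eq:half}, this gives
\[
\bbE\sum_Px_P^2\leq8L^2\,\bbE G+2\bbE Q\leq4L^2n ,
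\]
which is \eqref{eq:upward}.

Exchanging the roles of rows and columns preserves the components and $G,H,Q$, and it exchanges upward and downward edges. So \eqref{eq:upward} also holds for downward $\omega$-edges. By symmetry it holds for both kinds of $\omega'$-edges. Finally, $\ell_P$ is the sum of these four counts, and its square is at most four times the sum of their squares.
\end{proof}

\subsection{Completion of the concentration proofs}
\label{subsec:completion}

\begin{proof}[Proof of Theorem \ref{thm:split}]
By symmetry, $\bbE\{\gamma(2Q+2Q')^2\}\leq16\,\bbE(\gamma Q^2)$. Lemmas \ref{lem:urn}, \ref{lem:correlated}, and \ref{lem:components} give
\[
\Var F\leq\frac12\left(64+\frac{320}9\right)L^2n\leq50L^2n .
\]

Put $\psi(u)=\log\bbE e^{u(F-\bbE F)}$. Then $\psi(0)=\psi'(0)=0$, and $\psi''(u)$ is the variance of $F$ under the weights $A_{ij}e^{uf_{ij}}$. For these weights the split is $Le^{|u|}$-dominant. The variance bound just proved therefore gives
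\[
\psi''(u)\leq50e^{2/15}L^2n\leq60L^2n\qquad(|u|\leq1/15).
\]
Integrating twice proves the claim for $|u|\leq1/15$. For $|u|\geq1/15$, the bound $|F|\leq n$ gives $\psi(u)\leq2n|u|\leq30nu^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Subtracting $f_{ii}$ from row $i$ changes $F$ by a constant, so assume $f_{ii}=0$. The case $y_n=y_1$ is trivial. Otherwise, with the convention $0/0=0$, put
\[
f^{(k)}_{ij}=\frac{f_{ij}}{|y_j-y_i|}\,\mathbf1\{\min(i,j)\leq k<\max(i,j)\},\qquad
F_k=\sum_if^{(k)}_{iX_i}.
\]
Theorem \ref{thm:split} applies to $F_k$ with the split $([k],[k])$. Moreover,
\[
\frac F{y_n-y_1}=\sum_{k=1}^{n-1}\frac{y_{k+1}-y_k}{y_n-y_1}F_k
\]
is a convex combination. Convexity of the exponential proves the first statement. For \eqref{eq:hajek}, take $f_{ij}=c_iy_j$ and apply that statement with the sequence $\|c\|_\infty y$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
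For (i), fix $k$ and take $p_i=A_{ik}$ and $q_j=A_{kj}/A_{kk}$. The Monge inequality on rows $i,k$ and columns $j,k$ gives $A_{ij}A_{kk}\geq A_{ik}A_{kj}$ when $i,j\leq k$ or $i,j>k$. It gives the reverse inequality on crossing cells.

For the displayed family, let $i<i'$ and $j<j'$. The numbers $y_j-\theta_i$ and $y_{j'}-\theta_{i'}$ lie between $y_j-\theta_{i'}$ and $y_{j'}-\theta_i$, and the two pairs have the same sum. Convexity of $\phi$ gives the Monge inequality.

For (ii), take $p_i=e^{-\beta}$ and $q_j=1$. For (iii), replace each $p_i$ by $e^{-B}p_i$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:signature}]
By \eqref{eq:signature}, $R=\frac12+\sum_ic_iX_i$ with $\|c\|_\infty=3/\{n(n+1)\}$. For type (a), apply \eqref{eq:hajek} with $y_j=j$ and $L=1$. The bound is invariant under relabeling the items and passes to limits on the finite set $\Sym_n$.

For type (b), changing one variable moves one item and shifts the items it passes by one place. For type (c), changing $V_i$ leaves the final ranks of all later items fixed. Among the ranks occupied by items $1,\ldots,i$, it moves item $i$ and shifts each item passed to the neighboring occupied rank. In both cases $X$ changes by at most $2(n-1)$ in $\ell_1$ norm, so $R$ changes by at most $6/n$.

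A function of $n$ independent variables with differences at most $d$ has centered log moment generating function at most $nd^2u^2/8$ \citep{McDiarmid1989}. Here this equals $9u^2/(2n)$. In all three cases the tail bound follows from Chernoff's inequality and $33^2>4\cdot270$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:dense}]
Every split is $L$-dominant. Choose $I$ and $J$ independently and uniformly among sets of size $k=\lfloor n/2\rfloor$. Each cell crosses with probability $p=2k(n-k)/n^2\geq4/9$. Thus $pF$ is an average of statistics covered by Theorem \ref{thm:split}. Convexity and $30(9/4)^2<152$ give the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:failure}]
Write $n=2B+1$. Put $A_{ij}=1$ if $j-i\equiv0$ or $B\pmod n$, and $A_{ij}=\varepsilon$ otherwise. Since $B$ and $n$ are coprime, the edges of weight one form a single cycle of length $2n$. As $\varepsilon\to0$, the law converges to equal masses on its two perfect matchings, the identity and the cyclic shift by $B$.

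The squared Euclidean distance between these rankings is $nB(B+1)=n(n^2-1)/4$. As $R(a,X)=1-3\|a-X\|_2^2/\{n(n^2-1)\}$, their signatures are $1$ and $1/4$. The limiting variance is $9/64$.
\end{proof}

\subsection{Recovery guarantees}

\begin{proof}[Proof of Corollary \ref{cor:gap}]
With independent views, Corollary \ref{cor:signature} bounds the centered log moment generating function of $Z_r(w)$ by $270u^2\sum_tw_t^2/n_t$. With arbitrary dependence, convexity with weights proportional to $w_t/\sqrt{n_t}$ gives the bound $270u^2(\sum_tw_t/\sqrt{n_t})^2$. In either case, with probability at least $1-\alpha$,
\[
|Z_r(w)-\bbE Z_r(w)|\leq\rho(w)\qquad\text{for all }r\text{ and all }w\in\mathcal W .
\]
On this event, scores in one group differ by at most $2\rho(w)$, so no candidate splits a group. A candidate whose group means are more than $4\rho(w)$ apart separates all groups. Any partition with the largest count is then the true partition.
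\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:recovery}]
Let $b=(\sqrt{n_t/N}\,z(a^t))_{t\leq T}$ for fixed references $a^t$. By \eqref{eq:signature}, Corollary \ref{cor:signature}, and independence of the views,
\begin{equation}
\log\bbE e^{u\langle b,z_r-\mu_{Y_r}\rangle}
\leq\sum_t\frac{270}{n_t}\left(\frac{2un_t}N\right)^2=\frac{1080u^2}N .
\label{eq:pooled}
\end{equation}
By convexity, the bound also holds for averages of such vectors $b$, including every $\mu_k$.

For $r\neq s$, write
\[
\Gamma_{rs}-\langle\mu_{Y_r},\mu_{Y_s}\rangle
=\langle z_s,z_r-\mu_{Y_r}\rangle+\langle\mu_{Y_r},z_s-\mu_{Y_s}\rangle .
\]
Apply \eqref{eq:pooled} to the first term conditionally on $z_s$, and then to the second term. The log moment generating function of the sum is at most $2160u^2/N$. Since $93^2>4\cdot2160$, a union bound shows that, with probability at least $1-\alpha$,
\[
|\Gamma_{rs}-\langle\mu_{Y_r},\mu_{Y_s}\rangle|\leq\varrho\qquad\text{for all }r\neq s .
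\]
On this event, any two subjects with the same label are joined.

Now suppose $Y_r=k\neq l=Y_{r'}$. Because
\[
\langle\mu_k-\mu_l,\mu_k\rangle-\langle\mu_k-\mu_l,\mu_l\rangle\geq\Delta^2,
\]
there is $h\in\{k,l\}$ with $|\langle\mu_k-\mu_l,\mu_h\rangle|\geq\Delta^2/2$. Group $h$ has a member $s\notin\{r,r'\}$. The separation condition is $\Delta^2>8\varrho$, so
\[
|\Gamma_{rs}-\Gamma_{r's}|\geq\Delta^2/2-2\varrho>2\varrho .
\]
Hence $r$ and $r'$ are not joined.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The hypotheses give $\delta^4\leq1/2880$. Thus $\tau=4\delta/\sqrt3<1$, and we can define $\theta>0$ by $\tanh(2\theta)=\tau$.

\emph{One view.} For even $n$, let $\Omega$ be the set of vectors in $\{-1,1\}^n$ with zero sum. For a ranking $X$, define $S\in\Omega$ by $S_i=1$ exactly when $X_i>n/2$. Given $\sigma\in\Omega$, give $X$ probability proportional to $e^{\theta\langle\sigma,S\rangle}$. Ordering the items by $\sigma_i$ shows that this is a Monge law. Its density $\kappa(\sigma,S)$ with respect to the uniform law is a symmetric Markov kernel on $\Omega$, invariant under permuting coordinates.

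We use the standard decomposition of $L^2(\Omega)$ into inequivalent irreducible representations $V_0,\ldots,V_{n/2}$ of $\Sym_n$ \citep{Diaconis1988}. The space $V_j$ has dimension at most $\binom nj$ and contains
\[
\chi_j(S)=\prod_{b=1}^j\frac{S_{2b-1}-S_{2b}}2 .
\]
The kernel acts on $V_j$ by a scalar $\lambda_j$. This scalar equals $\bbE\chi_j(S)$ when $\sigma=(1,-1,\ldots,1,-1)$.

For this $\sigma$, condition on all sums $S_{2b-1}+S_{2b}$. The nonzero factors of $\chi_j$ become independent signs with mean $\tau$. Therefore $0\leq\lambda_j\leq\tau^j$ and $\lambda_1=\tau\,\bbP(S_1\neq S_2)$. Conditionally on the proportion $p$ of positive entries in odd positions, the probability that $S_1\neq S_2$ is $p^2+(1-p)^2$. Hence $\lambda_1\geq\tau/2$.

For every $\sigma$ we have $\bbE S=\lambda_1\sigma$ and $\bbE\{X_i-(n+1)/2\mid S\}=nS_i/4$. Consequently,
\begin{equation}
n\,\|\bbE_\sigma z(X)-\bbE_{\sigma'}z(X)\|_2^2
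\geq\tfrac34\lambda_1^2\|\sigma-\sigma'\|_2^2
\geq\delta^2\|\sigma-\sigma'\|_2^2 .
\label{eq:mean_gap}
\end{equation}
Suppose two rankings are drawn independently given a common uniform $\sigma$. Their joint density, relative to two independent uniform rankings, has squared $L^2$ norm
\begin{equation}
\sum_j\dim(V_j)\lambda_j^4\leq(1+\tau^4)^n .
\label{eq:pair_norm}
\end{equation}

\emph{The prior.} Choose a uniform partition $\Pi$ of the subjects into pairs. There are $\mathcal M=(m-1)!!\geq(m/e)^{m/2}$ possibilities. Independently choose a uniform center $\sigma_k^t$ for each pair $k$ and view $t$.

Let $q_\Pi$ be the density of the data given $\Pi$, relative to the law $\bbP_0$ of independent uniform rankings. Since $N\tau^4=256N\delta^4/9\leq\frac12\log m$, inequality \eqref{eq:pair_norm} gives $\bbE_0q_\Pi^2\leq m^{m/4}$. For any estimator, two applications of Cauchy--Schwarz yield
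\[
\bbP(\widehat\Pi=\Pi)
\leq\frac{m^{m/8}}{\mathcal M}\sum_\Pi\bbP_0(\widehat\Pi=\Pi)^{1/2}
\leq\frac{m^{m/8}}{\sqrt{\mathcal M}}
\leq\left(\frac{e^2}m\right)^{m/8}.
\]

\emph{Separation.} For $k\neq l$, the inner product $\langle\sigma_k^t,\sigma_l^t\rangle$ is twice the sum of $n_t/2$ signs sampled without replacement from a balanced population. By \citet{Hoeffding1963}, its moment generating function is at most $e^{n_tu^2}$. Therefore
\[
\bbP\Big(\sum_t\langle\sigma_k^t,\sigma_l^t\rangle>N/2\Big)\leq e^{-N/16}\leq m^{-3}.
\]
With probability at least $1/2$, we thus have $\sum_t\|\sigma_k^t-\sigma_l^t\|_2^2\geq N$ for all $k\neq l$. By \eqref{eq:mean_gap}, this implies $\Delta\geq\delta$. Conditioning the prior on this event at most doubles the success probability. Some model in the support of the conditioned prior therefore satisfies the stated bound.
\end{proof}

\section{Conclusion}

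We showed that the null scale of a Spearman signature remains valid, up to an absolute constant, under every Monge law. The underlying condition is a comparison with a rank-one matrix at each cut, so the bound does not depend on the center, the temperature, or the regularity of the cost. It supplies parameter-free radii for ordered-gap clustering. Under conditional independence of the views, it also gives a reference-free estimator whose separation requirement has the optimal worst-case order in the range of Theorem \ref{thm:lower}.

The constants are much larger than those of the uniform law, and the radii will be conservative in practice. The bound does not capture the further reduction of noise at low temperatures, and we do not prove a central limit theorem. Admissibility is required given the group label, so an additional random subject effect is not covered. It remains open here whether every statistic $\sum_if_{iX_i}$ with $|f_{ij}|\leq1$ has variance $O(n)$ uniformly over Monge laws.

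\end{document}
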